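# How Much Can a Short Price Cycle Lose? Long-Run Guarantees under Gain-Seeking Reference Price Effects

Claude

*Autonomous unpublished manuscript*

We study the profit a firm gives up by repeating a short price cycle when demand is gain-seeking. The reference price is exponentially smoothed, and demand is nonnegative with a piecewise linear reference effect. For any continuous base demand and compact price set, some cycle of length $n-1$ or $n$ earns an explicit fraction of the optimal long-run average profit. The fraction is $1-1/n$ at memory factor zero and tends to $1-1/(2n-1)^2$ as the memory factor tends to one. Both values are best possible. When prices range over an interval and the sensitivities to gains and losses are constant, alternating between two prices earns at least $8/9$ of that optimum if the base profit is concave, and at least 95.74% in the linear model of Hu, Chen and Hu (2016). These are the best constants valid for all memory factors. Under discounting, the cycle guarantee holds after an introductory phase. Without one, alternation can earn less than 34% of the optimal discounted profit.

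*Key words*: dynamic pricing, gain-seeking, reference price effects, high-low pricing, performance guarantees

## 1. Introduction

Retailers often repeat a short promotion calendar. One explanation is that consumers compare the current price with a *reference price* formed from past prices. If demand responds more to surcharges than to discounts, optimal prices settle at a constant (Fibich et al. 2003, Popescu and Wu 2007). If it responds more to discounts, demand is called *gain-seeking*, and a constant price is not optimal (Kopalle et al. 1996, Popescu and Wu 2007).

Hu et al. (2016) show how intricate the gain-seeking case is. With linear demand, even the myopic strategy can produce arbitrarily long cycles. They characterize the optimal strategy when consumers remember one price and ignore surcharges. Within that case, they give a sufficient condition for the optimality of *high-low pricing*, which alternates between two prices. They also report that high-low pricing earns over 90% of the optimal discounted profit in all 250 of their numerical scenarios, and they tabulate the performance of cycles of length up to five in the worst one.

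These observations suggest a worst-case question. Is a short cycle guaranteed a fixed share of the optimal profit, whatever the demand parameters? If so, what share?

We answer this question for the long-run average profit at three levels of generality. For the most general demand we obtain a guarantee for every cycle length and memory factor, and it is exact at both ends of the memory range. With an interval of prices, constant sensitivities and a concave base profit, the worst case of high-low pricing is exactly $8/9$. In the model of Hu et al. (2016) it is exactly an algebraic number $\rho^*=0.957405\ldots$. The last two guarantees persist when consumers have different memory factors. We also show that the 90% observation does not extend to all discounted instances.

We know of no earlier parameter-free guarantee for short cycles in this model. Chen et al. (2017) give exact algorithms for some finite-horizon cases, together with an approximation heuristic. Other results concern different reference prices. Cohen-Hillel et al. (2023) prove that policies with two price levels are optimal under dominance conditions in a peak-end model, and bound their loss otherwise. Baek et al. (2025) characterize optimal cycles when consumers recall the best recent offer. Agrawal and Tang (2024) show that markdowns are optimal for gain-seeking consumers who average all past prices. Our guarantees are in the spirit of those of Besbes et al. (2022) for static pricing of reusable resources.

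Our general bound builds on the convexity of the value function, observed by Hu et al. (2016). It also uses a standard device from dynamical systems, closing up a nearly periodic orbit segment, and the sign-change argument behind the classical universal chord theorem. Bressaud and Quas (2007) study how fast periodic orbits approach an optimal average for a fixed objective. Here the period is fixed and the bound is uniform over instances.

Section 2 presents the model. Sections 3 and 4 treat general cycles and high-low pricing, Section 5 evaluates the bounds, and Section 6 concludes. Proofs are in Appendix A, and Appendix B covers heterogeneous memory.

## 2. Model

The firm chooses prices from a nonempty compact set $P\subseteq[0,U]$, such as an interval or a finite price ladder. Starting from $r_0\in[0,U]$, the reference price follows

$$r_{t+1}=\alpha r_t+(1-\alpha)p_t, \tag{1}$$

where $\alpha\in[0,1)$ is the memory factor. With $[x]_+=\max\{x,0\}$, demand is

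$$D(r,p)=d(p)+\eta^+(p)[r-p]_+-\eta^-(p)[p-r]_+. \tag{2}$$

The functions $d,\eta^+,\eta^-$ are continuous on $P$. We assume that $\eta^+\ge\eta^-\ge0$ and that $D\ge0$ on $[0,U]\times P$. The one-period profit is $\Pi(r,p)=pD(r,p)$, and the *base profit* is $\pi(p)=pd(p)$.

For $\gamma\in(0,1)$, the optimal discounted and long-run average profits are

$$V(r_0)=\max_{p_t\in P}\sum_{t\ge0}\gamma^t\Pi(r_t,p_t),\qquad g=\sup_{p_t\in P}\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pi(r_t,p_t).$$

The maximum exists by compactness, and $V$ is nondecreasing because $\Pi$ is nondecreasing in $r$. We exclude the degenerate case $V(0)=0$.

An *$n$-cycle* is a price sequence with $p_{t+n}=p_t$ for all $t$. Its least period may be smaller than $n$. A *high-low pricing strategy* is a 2-cycle. Since (1) is a contraction in $r$, each cycle has a unique periodic sequence of reference prices, called its *periodic orbit*. Let $g_n$ be the largest average profit of an $n$-cycle, and put $c=U\max_{p\in P}p\eta^+(p)/(1-\alpha)$.

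**Lemma 1.** *The numbers $g$ and $g_n$ do not depend on $r_0$, and $g=\sup_n g_n>0$. For every $r_0$ we have $|V(r_0)-g/(1-\gamma)|\le c$, and some $n$-cycle earns a discounted profit of at least $g_n/(1-\gamma)-c$.*

## 3. Performance of Cyclic Pricing Strategies

In this section we make no further assumption on demand. For $\gamma\in(0,1]$, $j\ge1$ and $n\ge2$, define, with $0^0=1$,

$$Q_j=\Big(\sum_{i=0}^{j-1}\gamma^{-i}\Big)^{1/2}\Big(\sum_{i=0}^{j-1}(\alpha\gamma)^i\Big)^{1/2},\qquad \varepsilon_n(\alpha,\gamma)=\frac1{\big(Q_n+\sqrt{\alpha\gamma}\,Q_{n-1}\big)^2}.$$

Note that $\varepsilon_n(\alpha,\gamma)\le1/n=\varepsilon_n(0,1)$, and that $\varepsilon_n(\alpha,1)\to1/(2n-1)^2$ as $\alpha\to1$.

**Proposition 1.** *Let $n\ge2$.*

*(a) Fix $\gamma\in(0,1)$ and an optimal path $(r_t,p_t)$. For infinitely many $t$ there is $j\in\{n-1,n\}$ such that repeating $p_t,\dots,p_{t+j-1}$ forever, starting from $r_t$, earns a discounted profit of at least $(1-\varepsilon_n(\alpha,\gamma))V(r_t)$.*

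*(b) $\max\{g_{n-1},g_n\}\ge(1-\varepsilon_n(\alpha,1))\,g$.*

However complicated the optimal path is, it therefore contains short blocks that are worth repeating forever. The idea is that the loss from repeating a block is governed by how far the reference price moves over the block. The proof finds a single step of the path that splits into the net movements of two blocks, of lengths $n$ and $n-1$. Repeating that single step means charging a constant price, which cannot lose more than the whole profit.

The bound cannot be improved at either end of the memory range, even if all shorter cycles are allowed.

**Proposition 2.** *Let $n\ge2$.*

*(a) The infimum of $\max_{j\le n}g_j/g$ over instances with $\alpha=0$ is $1-1/n$.*

*(b) Let $P=[0,1]$, $\pi(p)=1-|2p-1|$, $\eta^-=0$ and $\eta^+=4n/(n-1)$. Then $\max_{j\le n}g_j/g\to1-1/(2n-1)^2$ as $\alpha\to1$.*

In particular, the worst case of high-low pricing under the general demand (2) is exactly one half.

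## 4. Performance of the High-Low Pricing Strategy

The instances behind Proposition 2(a) use a price ladder and price-dependent sensitivities. Under more familiar conditions, short memory no longer weakens the guarantee for high-low pricing.

**Assumption 1.** *$P=[0,U]$, the sensitivities $\eta^\pm$ are constants, and $\pi$ is concave.*

Put $\kappa=(1+\alpha)/2$. For $0\le l\le h\le U$ and $q\in[0,1]$, define

$$K(l,h)=\frac{(h-l)(\eta^+l-\eta^-h)}{\kappa},\qquad F(l,h,q)=q\pi(l)+(1-q)\pi(h)+q(1-q)K(l,h).$$

When the firm alternates between $l$ and $h$, the perceived discount and surcharge on the periodic orbit both equal $(h-l)/(1+\alpha)$. Hence

$$g_2=\max_{l\le h}F(l,h,\tfrac12). \tag{3}$$

The next lemma turns a bound on pairs of prices into a bound on all cycles. We write $\langle\cdot\rangle$ for the average over a periodic orbit.

**Lemma 2.** *Under Assumption 1, let $\psi\ge0$ be convex on $[0,U]$, with $K(l,h)\le(\psi(l)+\psi(h))^2$ for all $l\le h$. Then every cycle satisfies*

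$$\langle\Pi(r_t,p_t)-\pi(p_t)\rangle\le\langle\psi(p_t)^2\rangle.$$

*Consequently, $g\le\sup_p\{\pi(p)+\psi(p)^2\}$.*

**Proposition 3.** *Under Assumption 1, $g_2\ge\frac89g$ for every $\alpha\in[0,1)$. No larger constant is valid for all such instances.*

We next turn to the model of Hu et al. (2016), with their standing conditions on $U$.

**Assumption 2.** *Assumption 1 holds, $d(p)=b-ap$ with $a,b>0$, and $b/(2a)\le U\le b/(a+\eta^-)$.*

Define

$$R(q)=\frac{8(4q-1)(2q-1)^2}{q^2(64q^2-48q+7)},\qquad \rho^*=\min_{5/8\le q\le2/3}R(q)=0.957405\ldots$$

**Proposition 4.** *Under Assumption 2, $g_2\ge\rho^*g$ for every $\alpha\in[0,1)$. No larger constant is valid for all such instances.*

The worst case is approached with $\eta^-=0$, $\eta^+\approx3.672a$, $U=b/a$ and $\alpha\to1$. There the firm would like to discount in about 64% of the periods, whereas alternation discounts in half of them.

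By Lemma 1, these results carry over to discounting up to an additive term. The best high-low strategy earns at least $\rho V(r_0)-2c$, where $\rho$ is $8/9$ or $\rho^*$ respectively and $c$ does not depend on $\gamma$. The additive term cannot be dropped.

**Proposition 5.** *For every $\delta>0$ there is an instance satisfying Assumption 2, with $r_0=0$ and some $\gamma\in(0,1)$, in which every high-low strategy earns a discounted profit below $(e/8+\delta)V(0)$.*

Here $e/8<0.34$. In these instances the firm must first build up the reference price, and alternation does so at half speed.

## 5. Numerical Illustration

Table 1 evaluates Proposition 1. The rows with $\gamma=1$ refer to part (b), and the last row refers to part (a).

**Table 1.** The guarantee $1-\varepsilon_n(\alpha,\gamma)$ in percent, rounded down

| $(\alpha,\gamma)$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|
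| $(0,1)$ | 50.0 | 66.6 | 75.0 | 80.0 |
| $(0.5,1)$ | 83.1 | 91.9 | 94.7 | 96.0 |
| $(0.8,1)$ | 87.1 | 94.8 | 97.0 | 98.0 |
| $\alpha\to1,\ \gamma=1$ | 88.8 | 96.0 | 97.9 | 98.7 |
| $(0.8,0.9)$ | 86.8 | 94.7 | 97.0 | 98.0 |

The worst scenario of Hu et al. (2016) has $(\alpha,\gamma)=(0.8,0.9)$. For cycle lengths two to five they report 90.74%, 96.76%, 98.34% and 98.30%. Their cycles start from a prescribed reference price, so the quantities are not identical. Still, the last row is close to their figures although it uses no demand parameters.

## 6. Conclusion

Under gain-seeking demand, the complexity of optimal pricing has limited long-run value. In the linear model, replacing the optimal strategy with the best alternation costs at most 4.26% of the average profit. Under Assumption 1 it costs at most one ninth.

Two questions remain open. We have not determined the exact worst case for a fixed $\alpha\in(0,1)$. We also do not know whether Assumption 1 gives $\max_{j\le n}g_j\ge(1-1/(2n-1)^2)g$ for all $n$ and $\alpha$. Our results establish this for $n=2$, and for every $n$ in the limit $\alpha\to1$.

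## Appendix A: Proofs of Lemmas and Propositions

### Proof of Lemma 1

Changing $r_0$ changes $r_t$ by at most $\alpha^tU$. It therefore changes the total profit of a price sequence, discounted or not, by at most $c$. This proves independence of $r_0$.

It also shows that any $T$ prices earn at most $Tg_T+c$, by comparison with the periodic orbit of the $T$-cycle they form. Hence $g=\sup_ng_n$, and summation by parts gives $V(r_0)\le g/(1-\gamma)+c$.

On the periodic orbit of a best $n$-cycle, the discounted profit averaged over the $n$ starting phases is $g_n/(1-\gamma)$. So some phase earns at least $g_n/(1-\gamma)-c$ from $r_0$. Taking the supremum over $n$ gives the lower bound on $V$.

Finally, since $V(0)>0$, some finite price sequence earns a positive profit from $r=0$. It earns at least as much from any $r$, so repeating it shows that $g>0$. ∎

### Proof of Proposition 1

Write $\omega=\alpha\gamma$ and $\varepsilon=\varepsilon_n(\alpha,\gamma)$. Let $\phi_t=p_t\eta^+(p_t)$ if $r_t\ge p_t$, and $\phi_t=p_t\eta^-(p_t)$ otherwise. Since $\eta^+\ge\eta^-$,

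$$\Pi(r,p_t)\ge\pi(p_t)+\phi_t(r-p_t), \tag{4}$$

with equality for $r$ between $r_t$ and $p_t$ inclusive.

Define the bounded sequence $\lambda_t=\sum_{m\ge0}\omega^m\phi_{t+m}$. Charging $p_s,p_{s+1},\dots$ from $r_t$ and applying (4) gives

$$B(s,t):=V(r_t)-V(r_s)-\lambda_s(r_t-r_s)\ge0$$

for all $s,t$. Put $A(s,t)=B(s,t)+B(t,s)=(\lambda_t-\lambda_s)(r_t-r_s)$. For $s<t$, put $M(s,t)=B(s,t)+\omega^{t-s}B(t,s)$. Then $0\le M(s,t)\le A(s,t)$.

*Step 1: The loss from repeating a block.* Let $t=s+j$, and call $p_s,\dots,p_{t-1}$ the block $(s,t)$. Let $C(r)$ be the discounted profit from repeating it forever from $r$, with each profit replaced by the corresponding lower bound (4). The true profit is at least $C(r)$. The function $C$ is affine, with slope

$$\Lambda=\frac{\lambda_s-\omega^j\lambda_t}{1-\omega^j}.$$

Set $L(s,t)=V(r_s)-C(r_s)$. The first pass through the block agrees with the optimal path, so $L(s,t)=\gamma^j(V(r_t)-C(r_t))$. Therefore

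$$(\gamma^{-j}-1)L(s,t)=V(r_t)-V(r_s)-\Lambda(r_t-r_s).$$

Multiplying by $1-\omega^j$ gives

$$(\gamma^{-1}-1)(1-\omega)\,Q_j^2\,L(s,t)=M(s,t). \tag{5}$$

If $j=1$, the reference prices generated from $r_s$ or $r_{s+1}$ stay between $r_s$ and $p_s$. Thus $C(r_s)$ and $C(r_{s+1})$ are true profits and are nonnegative. It follows that

$$L(s,s+1)\le\min\{V(r_s),V(r_{s+1})\}. \tag{6}$$

Call $s$ *good* if $L(s,s+j)\le\varepsilon V(r_s)$ for some $j\in\{n-1,n\}$. For (a), it suffices to find infinitely many good times.

*Step 2: Splitting one step.* Suppose that $r_k$ lies strictly between $r_i$ and $r_{i+1}$, where $k=i+n$ or $k=i+1-n$. Put

$$u=(\lambda_k-\lambda_i)(r_{i+1}-r_k),\qquad v=(\lambda_{i+1}-\lambda_k)(r_k-r_i).$$

Since $A\ge0$, we have $u,v\ge0$. Also $uv=A(i,k)A(k,i+1)$. Expanding the definitions gives

$$M(i,i+1)=[B(i,k)+\omega B(k,i)]+[B(k,i+1)+\omega B(i+1,k)]+u+\omega v.$$

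If $k=i+n$, consider the blocks $(i,k)$ and $(i+1,k)$. If $k=i+1-n$, consider $(k,i+1)$ and $(k,i)$. In both cases their lengths are $n$ and $n-1$. Denote their values of $M$ and $L$ by $M_n,M_{n-1}$ and $L_n,L_{n-1}$.

The bracket involving the endpoints of the longer block is at least $M_n$, because $\omega\ge\omega^n$. The other bracket is at least $\omega$ times the corresponding $A$, and hence at least $\omega M_{n-1}$. Moreover,

$$u+\omega v\ge2\sqrt{\omega uv}\ge2\sqrt{\omega M_nM_{n-1}}.$$

Thus $\sqrt{M(i,i+1)}\ge\sqrt{M_n}+\sqrt{\omega M_{n-1}}$. By (5),

$$\sqrt{L(i,i+1)}\ge Q_n\sqrt{L_n}+\sqrt\omega\,Q_{n-1}\sqrt{L_{n-1}},$$

so $\min\{L_n,L_{n-1}\}\le\varepsilon L(i,i+1)$. By (6) and the monotonicity of $V$, the quantity $L(i,i+1)$ is at most each of $V(r_i)$, $V(r_k)$ and $V(r_{i+1})$. Hence one of the two blocks starts at a good time.

*Step 3: Finding such a step.* Suppose that only finitely many times are good, and let $z_t=r_{t+n}-r_t$. A block whose end reference prices coincide has $L=0$. So for large $t$ we have $z_t\ne0$ and $r_{t+n}\ne r_{t+1}$.

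If $z_t>0>z_{t+1}$ for a large $t$, then

$$r_t<r_{t+n}<r_{t+1}\qquad\text{or}\qquad r_{t+n+1}<r_{t+1}<r_{t+n}.$$

Step 2 applies with $(i,k)=(t,t+n)$ or $(t+n,t+1)$ respectively. It makes $t$ or $t+1$ good, which is impossible.

Hence $z_t$ eventually has constant sign. Each of the $n$ sequences $(r_{s+mn})_{m\ge0}$, $0\le s<n$, is then bounded and eventually monotone, so $z_t\to0$. This gives $A(t,t+n)\to0$, and so $L(t,t+n)\to0$ by (5). Since $V\ge V(0)>0$, all large times are good. This contradiction proves (a).

For (b), a $j$-cycle earns a discounted profit of at most $jg_j/(1-\gamma^j)+c$ from any reference price. By (a) and Lemma 1,

$$\max_{j\in\{n-1,n\}}\frac{jg_j}{1-\gamma^j}+c\ge(1-\varepsilon)\Big(\frac g{1-\gamma}-c\Big).$$

Multiply by $1-\gamma$ and let $\gamma\to1$. ∎

### Proof of Proposition 2

Proposition 1(b) supplies both lower bounds. We take $U=1$ throughout.

(a) For $\delta\in(0,1)$ and $m\ge1$, let $P=\{1,1-\delta^m,\dots,1-\delta\}$ and $d=\eta^-=0$. Let $\eta^+(1)=1$, and let $\eta^+(p)=1/(p(1-p))$ for $p<1$. For $p<1$ the profit is $[r-p]_+/(1-p)\le1$. The highest price of a cycle earns nothing on its periodic orbit, so $g_j\le1-1/j$.

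The cycle that runs through $P$ in decreasing order earns at least $1-\delta$ in $m$ of its $m+1$ periods. Hence $g\to1$ as $m\to\infty$ and $\delta\to0$.

(b) Consider a $j$-cycle with mean price $\bar p$. On its periodic orbit the reference price has mean $\bar p$ and moves by at most $1-\alpha$ per period. So $|r_t-\bar p|\le j(1-\alpha)$. Uniformly over $j$-cycles,

$$\langle\Pi(r_t,p_t)\rangle=\langle\Pi(\bar p,p_t)\rangle+O(1-\alpha). \tag{7}$$

Constant prices earn at most 1 on average. For a nonconstant cycle with $j\le n$, let $q$ be the fraction of prices below $\bar p$. Let $l$ be their mean and $h$ the mean of the others. Then $\bar p-l=(1-q)(h-l)$. As $\Pi(\bar p,\cdot)$ is concave on each side of $\bar p$,

$$\langle\Pi(\bar p,p_t)\rangle\le q\pi(l)+(1-q)\pi(h)+q(1-q)\eta^+l(h-l).$$

Both $q\eta^+$ and $(1-q)\eta^+$ are at most 4. The right side is therefore at most

$$1-\min\{q,1-q\}\,\big[\,|2l-1|+|2h-1|-4l(h-l)\,\big].$$

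If $l\le\frac12$, the bracket is at least $(2-4l)(h-l)\ge0$. If $l>\frac12$, it equals $2(2l-1)(1-h+l)\ge0$. Thus $g_j\le1+O(1-\alpha)$ for $j\le n$.

Now charge 1 once and $\frac12$ in the other $2n-1$ periods of a $2n$-cycle. By (7), its average profit tends to $(2n-1)^2/(4n(n-1))$. The reciprocal of this number is $1-1/(2n-1)^2$. ∎

### Proof of Lemma 2

Let $x_t=p_t-r_t$, so that $r_{t+1}=r_t+(1-\alpha)x_t$. Periodicity of $r_t$ gives $\langle x\rangle=0$. Periodicity of $r_t^2$ gives $2\langle rx\rangle+(1-\alpha)\langle x^2\rangle=0$. Hence $\langle px\rangle=\kappa\langle x^2\rangle$.

The claim is trivial if $x\equiv0$. Otherwise put

$$s=\langle[x]_+\rangle=\langle[-x]_+\rangle>0,\qquad h=\frac{\langle p[x]_+\rangle}s,\qquad l=\frac{\langle p[-x]_+\rangle}s.$$

Both $l$ and $h$ lie in $[0,U]$, and $s(h-l)=\kappa\langle x^2\rangle>0$. Therefore

$$\langle\Pi-\pi\rangle=s(\eta^+l-\eta^-h)=\frac{s^2K(l,h)}{\langle x^2\rangle}\le\frac{(s\psi(l)+s\psi(h))^2}{\langle x^2\rangle}\le\frac{\langle\psi(p)|x|\rangle^2}{\langle x^2\rangle}\le\langle\psi(p)^2\rangle.$$

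The three inequalities are the hypothesis, Jensen's inequality and the Cauchy–Schwarz inequality. The bound on $g$ follows from Lemma 1. ∎

### Proof of Proposition 3

Let $H=g_2$ and $f=H-\pi$. Constant prices are 2-cycles, so $0\le f\le H$. The function $f$ is convex, and (3) gives $K(l,h)\le2(f(l)+f(h))$. If $H=0$, Lemma 2 with $\psi=0$ would give $g=0$. Thus $H>0$.

Take $\psi=(H+2f)/\sqrt{8H}$, which is convex and positive. Then

$$(\psi(l)+\psi(h))^2=\frac{(H+f(l)+f(h))^2}{2H}\ge2(f(l)+f(h))\ge K(l,h),$$

while

$$\pi+\psi^2=\frac98H-\frac{f\pi}{2H}\le\frac98H.$$

Lemma 2 gives $g\le\frac98H$. The instance in Proposition 2(b) with $n=2$ satisfies Assumption 1 and proves tightness. ∎

### Proof of Proposition 4

*Step 1: An upper bound on $g$.* Let $\bar g=\max F$ and $f=\bar g-\pi$. Since $U\ge b/(2a)$, we have $\bar g\ge b^2/(4a)$. Hence $f(p)$ is $a(p-b/(2a))^2$ plus a nonnegative constant, and $\sqrt f$ is convex. The inequality $F\le\bar g$ gives

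$$K(l,h)\le\inf_{0<q<1}\Big\{\frac{f(l)}{1-q}+\frac{f(h)}q\Big\}=\big(\sqrt{f(l)}+\sqrt{f(h)}\big)^2.$$

Lemma 2 with $\psi=\sqrt f$ yields $g\le\bar g$. It remains to prove $g_2\ge\rho^*\bar g$, and we may assume $\bar g>g_2$.

*Step 2: The maximizer.* Let $(l,h,q)$ maximize $F$. Since $\bar g>g_2\ge\max\pi$, we have $0<q<1$ and $K(l,h)>0$. In particular, $0<l<h$.

Write $\theta^\pm=\eta^\pm/\kappa$, and choose units of price and demand so that $h=1$ and $\theta^+l-\theta^-=1$. Put

$$Y=1-l,\qquad w=2l-1,\qquad N=\theta^-Y\ge0,\qquad \sigma=\theta^+Y-1=\frac{N-w}l.$$

At the maximizer, $K=Y$, $\partial_lK=\sigma$ and $\partial_hK=1-N$. The conditions $\partial_qF=\partial_lF=0$ read

$$a(1+l)-b=2q-1,\qquad \pi'(l)=-(1-q)\sigma.$$

They imply

$$aY=2q-1-(1-q)\sigma,\qquad \pi'(1)=2-4q+(1-q)\sigma,\qquad Y\pi(1)=qw-(1-q)N. \tag{8}$$

As $\pi(1)\ge0$, we get $qw\ge(1-q)N\ge0$. Thus $l\ge\frac12$ and $\sigma\le2N$. The condition $\partial_hF\ge0$ now gives

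$$2-3q\ge qN-(1-q)\sigma\ge(3q-2)N,$$

so $q\le\frac23$. Consequently $w\ge N/2$, and $\tau:=N-\sigma\ge0$.

Finally, $F(l,1,q')=\bar g-Y(q'-q)^2$ for every $q'$. Taking $q'=0$ and $q'=\frac12$ gives

$$\bar g=\pi(1)+q^2Y,\qquad \bar g-F(l,1,\tfrac12)=Y(q-\tfrac12)^2. \tag{9}$$

*Step 3: The case $q\le\frac58$.* Suppose first that $q<\frac12$. Then $\bar g\ge\pi(1)=al+1-2q\ge1-2q$. By (8), $0\le laY=q-Y-(1-q)N$, so $Y\le q$. By (9),

$$1-g_2/\bar g\le\tfrac12q(\tfrac12-q)\le\tfrac1{32}.$$

If $\frac12\le q\le\frac58$, then (9) gives $1-g_2/\bar g\le(1-\frac1{2q})^2\le\frac1{25}$. Both bounds suffice, since $\rho^*\le R(\frac58)=\frac{24}{25}$.

*Step 4: The case $\frac58<q\le\frac23$.* We lower both prices. Let $\mu=1/(8q-2)\in[\frac3{10},\frac13)$. Expanding the quadratic and using (8),

$$F(l-\mu Ys,\,1-Ys,\,\tfrac12)-F(l,1,\tfrac12)=\frac Y2\Big(Gs-\frac12Js^2\Big),$$

where

$$G=4q-\tfrac52+\tfrac12N-[1-q+\mu(q-\tfrac12)]\sigma,\qquad J=2aY(1+\mu^2)-(1-\mu)[\mu(1+\sigma)-N].$$

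Put

$$G_0=4q-\tfrac52,\qquad J_0=4q-2-\tfrac\mu2,\qquad \xi=2(1-q)(1+\mu^2)+\mu(1-\mu).$$

The ranges of $q$ and $\mu$ give $0<G_0\le\frac16$, $J_0\ge\frac13$ and $1-\mu\le\xi\le\frac{19}{18}$. Substituting (8) and $\sigma=N-\tau$, we obtain

$$G=G_0+(1-\mu)(q-\tfrac12)N+[1-q+\mu(q-\tfrac12)]\tau\ge G_0+\tfrac\tau3\ge G_0(1+2\tau),$$

$$J=J_0+(1-\mu-\xi)N+\xi\tau\le J_0(1+4\tau)\le J_0(1+2\tau)^2.$$

Choose $s=G_0/(J_0(1+2\tau))$. Since $0<s\le\frac12$ and $Y\le\frac12\le l$, the new prices are feasible and remain ordered. They improve on $F(l,1,\frac12)$ by at least $YG_0^2/(4J_0)$. By (9),

$$\bar g-g_2\le Y\Big[(q-\tfrac12)^2-\frac{(8q-5)^2(4q-1)}{4(64q^2-48q+7)}\Big]=q^2Y(1-R(q))\le(1-\rho^*)\bar g.$$

*Step 5: Tightness.* Let $q^*$ attain $\rho^*$, and put $\theta=1/(2q^*-1)\in[3,4]$. Take $a=b=U=1$, $\eta^-=0$ and $\eta^+=\kappa\theta$. The quadratic $F(\cdot,\cdot,\frac12)$ is strictly concave, and maximizing it over $\mathbb R^2$ gives

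$$g_2\le\frac{2(2+\theta)}{16+8\theta-\theta^2}.$$

Consider a cycle that charges $\frac12$ in a rational fraction $q$ of its periods and 1 in the others. As in (7), its average profit tends to $[q+\theta q(1-q)]/4$ as $\alpha\to1$. Letting $q\to q^*$ gives $\liminf_{\alpha\to1}g\ge(1+\theta)^2/(16\theta)$. Hence

$$\limsup_{\alpha\to1}\frac{g_2}g\le\frac{32\theta(2+\theta)}{(1+\theta)^2(16+8\theta-\theta^2)}=R(q^*)=\rho^*.\qquad∎$$

### Proof of Proposition 5

Take $a=b=U=1$ and $\eta^-=0$. We let $\eta^+\to\infty$, then $\beta:=1-\alpha\to0$, and then $\zeta:=-\ln\gamma\to0$. After division by $\eta^+$, the profit converges uniformly to $p[r-p]_+$, so we work with this profit.

Charge 1 for $T=\lceil2/\zeta\rceil$ periods and $\beta T/2$ afterwards. For each $t\ge T$ we have $r_t/\beta\to T$. By Fatou's lemma,

$$\liminf_{\beta\to0}\frac{V(0)}{\beta^2}\ge\frac{\gamma^TT^2}{4(1-\gamma)}.$$

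The right side is asymptotic to $e^{-2}\zeta^{-3}$ as $\zeta\to0$.

Now consider a high-low strategy with prices $l=\beta x\le h$. Since $r_t\le h$, only the low price earns anything. It is charged in one of the periods $2k$ and $2k+1$, when $r_t\le\beta(k+1)(1+l)$. The profit in that period is zero unless $x\le2(k+1)$. It is therefore at most

$$\beta^2\big(x[k+1-x]_++4\beta(k+1)^3\big).$$

Uniformly in $x$, the discounted profit divided by $\beta^2$ is thus at most $O(\beta)$ plus

$$\sum_{k\ge0}\gamma^{2k}x[k+1-x]_+\le\gamma^{-4}\int_0^\infty e^{-2\zeta y}x[y-x]_+\,dy=\frac{xe^{-2\zeta x}}{4\gamma^4\zeta^2}\le\frac1{8e\gamma^4\zeta^3}.$$

The ratio of the two bounds tends to $e/8$. ∎

## Appendix B: Heterogeneous Memory

Suppose the market has finitely many segments, with weights $w_i>0$ summing to one. Segment $i$ has its own reference price $r^i$ and memory factor $\alpha_i\in[0,1)$. The segments share the constants $\eta^\pm$, and demand is

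$$d(p)+\sum_iw_i\big(\eta^+[r^i-p]_+-\eta^-[p-r^i]_+\big).$$

The dynamic program now has one state variable per segment, but the guarantees do not change.

**Proposition 6.** *In this model, $g_2\ge\frac89g$ under Assumption 1, and $g_2\ge\rho^*g$ under Assumption 2.*

*Proof.* The proof of Lemma 1 applies with $\alpha=\max_i\alpha_i$. Let $\kappa_i=(1+\alpha_i)/2$, and redefine $\kappa$ by $1/\kappa=\sum_iw_i/\kappa_i$. Then (3) remains valid.

If $\psi$ satisfies the hypothesis of Lemma 2 for $\kappa$, then $\psi\sqrt{\kappa/\kappa_i}$ satisfies it for $\kappa_i$. Apply the lemma to each segment and sum with weights $w_i$. Since $\sum_iw_i\kappa/\kappa_i=1$, its conclusion holds for the whole market. The lower bounds in Propositions 3 and 4 use the dynamics only through Lemma 1, Lemma 2 and (3), so they carry over. ∎
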